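\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}[1]{P\left[#1\right]}

\begin{document}

\title{A Short Proof of the Optimal Streaming Rate and Delay for Almost All Peers over Random Regular Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Srikant showed that, on the union of two random 1-regular digraphs with $N$ peers, their random flow-assignment algorithm delivers a stream at the maximum rate and with $O(\log N)$ delay to all but $o(N)$ peers with high probability. We give a short proof of this theorem. One count of wasted edges controls the neighborhood of the source, and the remaining peers are handled by tracing their flows backward. The only probabilistic inequalities used are those of Markov and Chebyshev. The proof works for any fixed number $M\ge2$ of digraphs when the depth cutoff of the algorithm is computed in base $M$, and it sharpens the delay of almost all peers to the optimal $(1+o(1))\log_M N$. A separate argument gives $O(\log N)$ delay for almost all peers with the original base-2 cutoff and any fixed $M\ge2$.
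\end{abstract}

\section{Introduction}

Take $N$ peers and $M\ge2$ independent random permutations of them. Join every peer to its image under each permutation by a directed edge of unit capacity. One peer is the source of a live stream. No peer can receive at a rate above $M$, and fewer than $2M^h$ peers lie within $h$ hops of the source. The best one can hope for is therefore rate $M$ with a delay of about $\log_MN$. Edmonds' theorem \cite{Edmonds} shows that the cut capacity of a digraph is attained by edge-disjoint arborescences, but it does not bound their depth or provide a local rule for finding them.

Kim and Srikant first obtained $O(\log N)$ delay at any fixed fraction of the capacity below one, using random Hamiltonian cycles \cite{KS12}. In \cite{KS13} they introduced the random flow-assignment (RFA) algorithm and showed that, with high probability, it serves all but $o(N)$ peers at the full rate with $O(\log N)$ delay. Their analysis is carried out for $M=2$. It establishes the growth of the shortest-path arborescence separately in three ranges of depth, and then proves that the two flows are balanced in it. Next, it follows one flow forward through the rest of the network, using a martingale of contraction ratios, a concentration bound and a stopping argument. A last step treats the peers near the source that belong to the other flow.

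In this paper, we replace that analysis by two observations. First, the last level of the arborescence is nearly full, and no flow can occupy more than its share of a full level. Balance between the flows is then automatic. Second, each peer has exactly one parent for each flow. Instead of studying a growing set of served peers, we can follow a single path backward from a given peer. Each step of this path is an almost uniform sample from the network, so the path soon meets the right part of the arborescence. The resulting proof of Theorem~\ref{thm:main} consists of Section~\ref{sec:depth} and Appendices~\ref{app:expansion} and~\ref{app:trace}. For $M=2$ it applies to the algorithm of \cite{KS13} without change, and it improves the delay bound to $(1+o(1))\log_2N$.

We next place the paper among earlier work. Optimal rates have been obtained by decentralized forwarding \cite{Massoulie}, and asymptotically optimal rates by random overlays with $\Omega(\log N)$ neighbors per peer \cite{Zhao}. Logarithmic delay has been obtained by actively maintaining trees \cite{Zhu,Bojja}. These papers study other algorithms, and we know of no other proof of the theorem of \cite{KS13}. The model, the flow graphs and the division of the analysis at the cutoff depth all come from \cite{KS13}. Our tools are classical. Counting the edges of a breadth-first search that return to known vertices goes back at least to Bollob\'as and Fernandez de la Vega \cite{BV}; see \cite{BCS} for digraphs. Revealing the ancestral line of a vertex one step at a time is standard for random mappings \cite{Harris} and random forests \cite{Marzouk}. Our contribution is to show that these tools suffice here.

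Section~\ref{sec:model} describes the model, and Section~\ref{sec:rate} states the results. Section~\ref{sec:depth} presents the two propositions behind the main theorem, whose proofs are in the appendix. Appendix~\ref{app:general} treats larger cutoffs and gives a smaller exceptional set. It is not used in the proof of the main theorem.

\section{System Model}\label{sec:model}

We recall the two algorithms of \cite{KS13}. Throughout, $M\ge2$ and $0<c<1$ are fixed, $N$ is sufficiently large, and $\log$ is the natural logarithm. Implied constants may depend on the fixed parameters.

\subsection{Peer-Pairing Algorithm}

The network is the superposition of $M$ \emph{layers} on the set $V$ of peers. Each layer is a 1-regular digraph, that is, a permutation of $V$. At the start, the source is alone and has a loop in each layer. An arriving peer $v$ picks $w\in V\cup\{v\}$ uniformly, independently for each layer. It forms a loop if $w=v$, and otherwise inserts itself into the edge leaving $w$. A departing peer is bypassed in each layer. Arrivals and departures do not depend on the topology.

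\begin{lemma}\label{lem:uniform}
At any time, the layers are independent uniform permutations of $V$.
\end{lemma}
\begin{IEEEproof}
Insertion is a bijection from pairs (permutation of $V$, choice of $w$) to permutations of $V\cup\{v\}$, and deleting $v$ recovers the first member of the pair. Both operations therefore preserve uniformity, and they act on the layers independently. (This is the Chinese restaurant construction \cite{Aldous}.)
\end{IEEEproof}

We fix a time at which $|V|=N$. An edge goes from its \emph{tail}, the parent, to its \emph{head}, the child. The \emph{depth} $d(v)$ is the distance from the source to $v$ in the superposed graph, and is $\infty$ if there is no path. Let $N_d$ be the number of peers in depth $d$.

\subsection{Chunk Dissemination Algorithm}

The stream is divided into flows $1,\dots,M$, each producing at most one chunk per time slot. The RFA algorithm has a \emph{cutoff} $d^*$. As in \cite{KS13}, we analyze the assignment on which it settles, which is the following.

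\begin{enumerate}
\item A peer $v$ with $1\le d(v)\le d^*$ chooses a \emph{main edge} at random among its incoming edges from depth $d(v)-1$. If this is the layer-$m$ edge of the source, its \emph{main flow} is $\chi(v)=m$. Otherwise it inherits the main flow of the tail. It assigns flow $\chi(v)$ to its main edge. We call $v$ a \emph{flow-$f$ peer} if $\chi(v)=f$.
\item Every peer other than the source assigns its unused flows to its unused incoming edges by a random bijection.
\end{enumerate}

Each peer makes these choices with a private random \emph{seed}, independent of the layers. The layer of its main edge is a function of the seed and the set of eligible layers. Its assignment is a function of the seed, that layer and $\chi(v)$, or of the seed alone if $d(v)>d^*$. A peer forwards each flow-$f$ chunk on all its outgoing flow-$f$ edges, and an edge carries one chunk per slot.

Define
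\begin{equation}\label{eq:r}
r=\left\lceil\log_M\frac{N}{\log^cN}\right\rceil,\qquad \delta=\frac{M^r}{N},\qquad\text{so that}\quad \frac1{\log^cN}\le\delta<\frac{M}{\log^cN}.
\end{equation}
The cutoff in \cite{KS13} is $\lceil\log_2(N/\log^cN)\rceil$. It equals $r$ in the case $M=2$ analyzed there.

\section{Streaming Rate and Delay}\label{sec:rate}

\emph{Flow graph $f$} consists of the edges assigned flow $f$. In it, every peer other than the source has exactly one parent, its \emph{flow-$f$ parent}. Main edges connect each flow-$f$ peer to the source within $d^*$ hops in this graph.

\begin{lemma}\label{lem:delay}
A peer within $h$ hops of the source in every flow graph receives every chunk within $h$ slots of its generation.
\end{lemma}
\begin{IEEEproof}
Each peer generates or receives at most one flow-$f$ chunk per slot, and a flow-$f$ edge carries no other flow. Hence no chunk waits, and each advances one hop per slot.
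\end{IEEEproof}

Such a peer attains the maximum rate $M$ with delay at most $h$. The main theorem is thus a statement about distances.

\begin{theorem}\label{thm:main}
Fix $M\ge2$ and $0<c<1$, and let $d^*=r$. With probability $1-O(\log^3N/N)$, all but $O(N\log\log N/\log^cN)$ peers are within
\[
d^*+O(\log^cN\,\log\log N)=(1+o(1))\log_MN
\]
hops of the source in every flow graph.
\end{theorem}

The leading term cannot be improved, since fewer than $2M^h$ peers have depth at most $h$. The next result covers the base-2 cutoff for $M\ge3$ as well. It also gives a smaller exceptional set in exchange for a larger constant in the delay.

\begin{theorem}\label{thm:general}
Fix $M\ge2$ and $0<c<1$, and let $r\le d^*\le\lceil\log_2N\rceil$. Fix $K>200M^2$, or merely $K>M$ if $d^*=r$. With probability $1-O(\log^3N/N)$, all but $N\exp(-\log^{1-c}N)$ peers are within $d^*+K\log N$ hops of the source in every flow graph.\footnote{Proposition~7 of \cite{KS13} gives this exceptional size among the peers of depth at least $d^*$, for $M=2$ and $K=1+\epsilon$, conditioned on there being more than $N/\log^cN$ flow-1 peers in depth $d^*$. There are at most $2^{d^*-1}$ such peers, a number between one half of that threshold and the threshold itself. This accounts for our unconditional constant $2+\epsilon$.}
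\end{theorem}

\section{Depth of a Flow Graph}\label{sec:depth}

In this section, we take $d^*=r$ and prove Theorem~\ref{thm:main} in two steps.

\textbf{Step 1:} We show that depth $r$ contains about $\delta N/M$ flow-$f$ peers, and only $O(\delta^2N)$ peers with two incoming edges from smaller depths.

\textbf{Step 2:} We follow flow-$f$ parents backward from a random peer. The path is likely to meet a peer of the first kind before it meets one of the second kind.

\subsection{Expansion in the Shortest-Path Arborescence}

A complete $M$-ary tree has $M^r=\delta N$ vertices in depth $r$. All we need to know about the arborescence is its deficit
\[
\Delta=M^r-N_r .
\]
An edge entering depth $d$ is wasted on a known peer with probability $O(M^d/N)$, and it then costs $M^{r-d}$ descendants. Adding these losses gives the following bound.

\begin{proposition}\label{prop:expansion}
$\prob{\Delta>5\delta^2N}\le 2r/(\delta^2N)$.
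\end{proposition}

The proof is in Appendix~\ref{app:expansion}. Now fix a flow $f$. Let $B$ be the set of peers of depth less than $r$. Among the peers in depth $r$, let $A$ be the set of flow-$f$ peers, and let $C$ be the set of those with at least two incoming edges from $B$.

\begin{lemma}\label{lem:count}
We have $|A|\ge\delta N/M-\Delta$ and $|C|\le\Delta$.
\end{lemma}
\begin{IEEEproof}
Each flow is the main flow of at most one peer in depth 1, and hence of at most $M^{r-1}$ peers in depth $r$. Thus $|A|\ge N_r-(M-1)M^{r-1}=M^{r-1}-\Delta$. The edges from $B$ to depth $r$ all leave depth $r-1$, so there are at most $M^r$ of them. Counting them by their heads gives $N_r+|C|\le M^r$.
\end{IEEEproof}

\subsection{Distance to the Remaining Peers}

Suppose that the edges leaving $B$ have been revealed. For a peer outside $A\cup B\cup C$, the flow-$f$ parent is still unknown and is almost uniform on $V$. It lies in $A$ with probability about $\delta/M$, and in $C$ with probability $O(\delta^2)$. We therefore choose a path length somewhat above $1/\delta$ and well below $1/\delta^2$:
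\[
t=\left\lceil\frac{2M}{\delta}\log\frac1\delta\right\rceil,\qquad q=4\delta+6\delta^2t .
\]

\begin{proposition}\label{prop:trace}
Condition on the seeds and on the edges leaving $B$, and suppose that $\Delta\le5\delta^2N$. With probability at least $1-1/N$, all but $eqN$ peers are within $r+t$ hops of the source in flow graph $f$.
\end{proposition}

The proof is in Appendix~\ref{app:trace}. The peers of depth at most $r$ need no separate treatment, because they number at most $2\delta N$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:expansion}, and then Proposition~\ref{prop:trace} to each flow. Except with probability $2r/(\delta^2N)+M/N=O(\log^3N/N)$, all but $MeqN$ peers are within $r+t$ hops in every flow graph. By (\ref{eq:r}), $t=O(\log^cN\log\log N)$ and $q=O(\log\log N/\log^cN)$.
\end{IEEEproof}

\section{Conclusions}

The rate and delay guarantee of the RFA algorithm follows from a bound on one deficit and from the behavior of a backward path. With the base-$M$ cutoff, almost all peers receive the full stream with asymptotically optimal delay, with high probability. As in \cite{KS13}, the guarantee concerns the settled assignment and allows a vanishing fraction of the peers to miss some flows.

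\appendix

\subsection{Proof of Proposition~\ref{prop:expansion}}\label{app:expansion}

Reveal the edges leaving depths $0,1,\dots,r-1$ one at a time, in order of depth. A peer is \emph{seen} if it is the source or the head of a revealed edge. An edge is \emph{wasted} if its head has already been seen. Let $W_d$ be the number of wasted edges among the at most $M^d$ edges leaving depth $d-1$. Then $N_d=MN_{d-1}-W_d$, so
\begin{equation}\label{eq:deficit}
\Delta=\sum_{d=1}^rM^{r-d}W_d .
\end{equation}
When an edge leaving depth $d-1$ is revealed, at most $1+M+\dots+M^d\le2M^d$ peers have been seen. By Lemma~\ref{lem:uniform}, its head is uniform on a subset of $V$ that contains every unseen peer. Given the past, the edge is therefore wasted with probability at most $2M^d/N$.

In (\ref{eq:deficit}), write the indicator that an edge is wasted as its conditional probability plus a centered term. The conditional probabilities contribute at most
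\[
\sum_{d=1}^rM^{r-d}\cdot M^d\cdot\frac{2M^d}{N}\le\frac{4M^{2r}}{N}=4\delta^2N .
\]
Each centered term has mean zero given the past, so these terms are uncorrelated. Their total contribution has variance at most
\[
\sum_{d=1}^rM^{2(r-d)}\cdot M^d\cdot\frac{2M^d}{N}=2r\delta^2N .
\]
By Chebyshev's inequality, it exceeds $\delta^2N$ with probability at most $2r/(\delta^2N)$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:trace}}\label{app:trace}

The conditioning determines $A$, $B$, $C$ and, for every peer, the layer of its incoming flow-$f$ edge. Every completion of the revealed edges to $M$ permutations gives the same set $B$. Hence the hidden edges form independent uniform bijections, one in each layer, between the unused tails and the unused heads.

A \emph{trace} starts at a uniformly random peer. It fails at once if that peer has depth at most $r$ or has been visited before. Otherwise it repeatedly reveals the flow-$f$ parent of its current peer and moves there. It \emph{succeeds} on entering $A$. It fails on entering any other peer that is in $C$ or has been visited before, and it also fails after $t$ steps without success. If it succeeds, its starting peer is within $r+t$ hops of the source in flow graph $f$.

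We run $k=\lceil\log N\rceil$ traces one after another, with independent starting peers. Visits by earlier traces count as previous visits. In total, at most $k(t+1)=o(\delta^2N)$ peers are visited.

We claim that each step reveals a hidden edge. By induction, the current peer $u$ is new and lies outside $A\cup B\cup C$. If $d(u)>r$, no edge from $B$ enters $u$. If $d(u)=r$, the only such edge is its main edge, which carries a flow other than $f$. In both cases the flow-$f$ edge of $u$ comes from outside $B$. No earlier step has revealed it, because $u$ is new.

The next peer is therefore uniform on a set that contains every unvisited peer outside $B$, and this set has $(1-o(1))N$ elements. By Lemma~\ref{lem:count}, given the past,
\[
\prob{\text{next peer is in }A}\ge\frac{\delta}{2M},\qquad
\prob{\text{next peer is in $C$ or was visited}}\le6\delta^2 .
\]
A trace fails at its start with probability at most $3\delta$. Thus, whatever the earlier traces did, it fails with probability at most
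\[
3\delta+\left(1-\frac{\delta}{2M}\right)^t+6\delta^2t\le q .
\]
Let $U$ be the set of peers that are not within $r+t$ hops in flow graph $f$. A trace that starts in $U$ must fail, so
\begin{equation}\label{eq:moment}
E\left[(|U|/N)^k\right]=\prob{\text{all $k$ starting peers lie in }U}\le q^k .
\end{equation}
Markov's inequality gives $\prob{|U|>eqN}\le e^{-k}\le1/N$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

We again trace backward. The difference is that we reveal at the outset only the depths of the parents, so that a trace can continue through the arborescence. Write $D=d^*$, and let $N_{\ge d}$ be the number of peers of depth at least $d$, including $\infty$. We first exclude bottlenecks by the usual first-moment argument for expanders, due to Pinsker \cite{Pinsker}.

\begin{lemma}\label{lem:expander}
With probability $1-O(1/N)$, every set $S$ with $i=\min(|S|,N-|S|)\ge\sqrt N$ has at least $i/100$ children outside $S$.
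\end{lemma}
\begin{IEEEproof}
Fix $j=|S|$ and put $\ell=\lfloor i/100\rfloor$. If the claim fails for $S$, then layers 1 and 2 both map $S$ into $S\cup T$ for some $\ell$-element set $T$ disjoint from $S$. The probability that such a pair $(S,T)$ exists is at most
\[
\binom Nj\binom N\ell\left[\frac{\binom{j+\ell}{\ell}}{\binom Nj}\right]^2
\le\frac{\binom N\ell^3}{\binom Ni}
\le\left[(100e)^{0.03}\left(\frac iN\right)^{0.97}\right]^i\le\left(\frac23\right)^i .
\]
Summing over $j$ completes the proof.
\end{IEEEproof}

By Proposition~\ref{prop:expansion} and Lemma~\ref{lem:expander}, with probability $1-O(\log^3N/N)$,
\begin{align}
N_d&\ge(1-5\delta)M^d &&\text{for } d\le r,\label{eq:good1}\\
N_d&\ge\frac{\delta}{200M}N_{\ge d} &&\text{for } r\le d\le D\text{ with }N_{\ge d}\ge\sqrt N.\label{eq:good2}
\end{align}
Here (\ref{eq:good1}) follows from $N_r\le M^{r-d}N_d$. For (\ref{eq:good2}), apply Lemma~\ref{lem:expander} to the peers of depth less than $d$, of which there are at least $N_{r-1}\ge\delta N/(2M)$.

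\emph{Conditioning.} Let $\kappa(v)=\min(d(v),D)$, and call $V_d=\{v:\kappa(v)=d\}$ \emph{class $d$}. The \emph{profile} records the class of every peer and the class of its parent in each layer. It determines all depths up to $D$, and hence whether (\ref{eq:good1}) and (\ref{eq:good2}) hold. Together with the seeds, it determines the layer of every main edge.

By induction on the depth, $\kappa$ is the only nonnegative integer function that vanishes at the source and elsewhere satisfies
\[
\kappa(v)=\min\Bigl(D,\;1+\min_{u\text{ parent of }v}\kappa(u)\Bigr).
\]
Consequently, any $M$ permutations that place every parent in its recorded class reproduce the profile. Given the profile, the layer-$m$ edges leaving $V_d$ thus form a uniform bijection onto their prescribed heads, independently for all pairs $(m,d)$.

Put $a=\lfloor\frac12\log_MN\rfloor$ and $b=\lfloor\frac14\log_MN\rfloor$, so that $a+b<D$. Condition on the seeds, on a profile satisfying (\ref{eq:good1}) and (\ref{eq:good2}), and on the edges leaving depths less than $a$. Fix a flow $f$. The main flows in $V_a$ are now known. By (\ref{eq:good1}) and the count in Lemma~\ref{lem:count}, applied in depth $a$, the fraction of flow-$f$ peers in $V_a$ is at least
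\[
\alpha=1/M-5\delta .
\]
Let $X$ be the union of the classes $V_d$ with $d<a$ or $N_{\ge d}<\sqrt N$. Then $|X|\le2\sqrt N$, and every other class has at least $N^{1/3}$ peers. If $V_D$ is one of these other classes, the fraction of its peers that have depth exactly $D$ is at least $\rho$, where $\rho=\delta/(200M)$ for $D>r$ and $\rho=(1-5\delta)\delta$ for $D=r$.

\emph{The trace.} Redefine $t=\lfloor K\log N\rfloor$. A trace has rounds $0,1,\dots,t$. In round 0, the peer $u_0$ is chosen uniformly from $V$. In round $i\ge1$, we reveal the flow-$f$ parent $u_i$ of $u_{i-1}$. In each round, if $d(u_i)\le D$, we also reveal the chain of main edges from $u_i$ back to depth $a$, which gives $\chi(u_i)$. If $\chi(u_i)=f$, the trace succeeds, and $u_0$ is within $D+t$ hops of the source in flow graph $f$. Otherwise we know the layer of the flow-$f$ edge of $u_i$, and this edge is not a main edge. The trace is abandoned if $u_0\in X$, or as soon as the profile shows that the next $u_i$ lies in $X$.

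To reveal a tail in $V_d$, we draw uniformly from $V_d$ until we obtain a peer whose outgoing edge in the relevant layer is hidden. The starting peers and the revealed tails are called \emph{visited}. An unvisited peer is always accepted. A \emph{repeat} occurs if $u_0$, or the first draw for some edge, has been visited before. In that case we finish revealing the current edge, if any, and abandon the trace. Until a repeat occurs, every edge that the trace asks for is hidden. As before, we run $k=\lceil\log N\rceil$ traces in succession, and they visit at most $n=k(t+1)(D+1)=O(\log^3N)$ peers. Given the earlier traces, we bound each of the three ways in which a trace can fail.

\emph{1) A repeat occurs.} This has probability at most $n^2N^{-1/3}$.

\emph{2) The trace survives all its rounds.} At the start of a round $i\ge1$, the class $d$ of $u_i$ is known. The round reveals at most one tail from each of $V_d,V_{d-1},\dots,V_a$. We may therefore make the corresponding first draws $y_d,\dots,y_a$ in advance, independently and uniformly. If $y_d$ has depth at most $D$ and $y_a$ is a flow-$f$ peer, the round ends the trace, by success or by a repeat. Given the past, this has probability at least $\alpha$ if $d<D$, and at least $\alpha\rho$ if $d=D$. The probability of surviving all rounds is thus at most $e^{-\alpha\rho t}$.

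\emph{3) The trace reaches $X$.} At most $2M^b|X|\le4N^{3/4}$ peers are within $b$ hops from $X$ in the superposed graph. Hence $u_0$ is one of them with probability at most $4N^{-1/4}$. Suppose that it is not, and that $u_i$ is the first peer of the trace in $X$. Then $i>b$, and we claim that $u_{i-b},\dots,u_{i-1}$ all have class less than $D$. This is clear if $V_D\subseteq X$. Otherwise $X$ consists of the peers of depth less than $a$, so these $b$ peers have depth less than $a+b<D$. The trace has thus survived $b$ rounds of class less than $D$. By the bound in 2), this has probability at most $(1-\alpha)^b$.

Altogether, each trace fails with conditional probability at most
\[
q'=e^{-\alpha\rho t}+n^2N^{-1/3}+4N^{-1/4}+(1-\alpha)^b=e^{-\alpha\rho t}+N^{-\Omega(1)} .
\]
By (\ref{eq:r}) and the choice of $K$, there is a fixed $\epsilon>0$ such that $\alpha\rho t\ge(1+\epsilon)\log^{1-c}N$. Therefore $Meq'\le\exp(-\log^{1-c}N)$. The argument of (\ref{eq:moment}) shows that, except with probability $1/N$, at most $eq'N$ peers are farther than $D+t$ hops from the source in flow graph $f$. A union bound over the $M$ flows proves the theorem.\hfill$\blacksquare$

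\end{document}
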